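# SEQUENTIAL COMPOUND DECISION PROCEDURES: A SHORT PROOF OF ABEND'S THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of the principal result of Abend's 1967 report. For finitely many states and actions and known distributions, the Bayes sequential rule and its recursion for Markov states are each obtained in one line. This part condenses standard arguments and is not claimed to be essentially simpler than the best textbook proofs.

The simplification concerns the other half of the result, which compares the Bayes rule with a rule that trusts its previous decision. For two normal populations of equal variance and a symmetric Markov chain, the latter rule either repeats its previous decision or ignores it. One identity then shows that it is worse than using no context when the separation is small, and nearly optimal when the separation is large. A gap in the original argument is thereby closed. As a supplement, the sign of the comparison is determined in this model: with dependent states and a nonzero chance of both staying and switching, the rule can help for some transition probability exactly when the error probability without context is below 1/4.

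## LIST OF SYMBOLS

- $e_1$: probability that the Bayes rule based on one pattern errs.
- $e_k$: probability that the Bayes sequential rule errs at step $k$.
- $e_k^\dagger$: the same for the decision-directed rule; $e^\dagger=\lim e_k^\dagger$.
- $e_c$: the same when that rule is supplied with the true preceding state.
- $\Phi$: the standard normal distribution function.

## Section I. INTRODUCTION

### 1.1 CLASSIFICATION IN CONTEXT

Statistical decision theory [3] prescribes how to classify an isolated pattern. When the classes of successive patterns are dependent, as the letters of a text are, earlier patterns also carry information about the present class. Abend [1] found the best sequential use of this information. He compared it with the cheaper practice of treating the last decision as though it were correct.

### 1.2 THE SEQUENTIAL DECISION PROBLEM

There are finitely many states $i$ and actions $j$, with losses $L_{ij}\ge0$. The states $\theta_1,\dots,\theta_N$ have a known joint distribution $G$. Given the states, the patterns $x_1,\dots,x_N$ are independent, and $x_k$ has the known density $p_{\theta_k}$ with respect to a $\sigma$-finite measure $dx$.

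Write $\underline x_k=(x_1,\dots,x_k)$. A *sequential rule* takes action $j$ at step $k$ with probability $t_k(j\mid\underline x_k)$. Its $k$th *component risk* is the expected loss at that step. Its *compound risk* is the average of the component risks.

Throughout, $E$ averages over the states under $G$, **with the patterns held fixed**. Put

$$W_k=\prod_{l=1}^k p_{\theta_l}(x_l),\qquad f_k(i)=E\big[W_k\,1_{\{\theta_k=i\}}\big],\qquad Q_k(j)=\sum_iL_{ij}f_k(i).$$

Thus $f_k$ is the joint density of $\underline x_k$ and $\theta_k$.

When the actions are guesses of the state and the loss is zero-one, risks are error probabilities. For a stationary Markov chain with marginal $q$ and transition matrix $P$, two other rules are of interest. The *simple rule* chooses $i$ to maximize $q(i)p_i(x_k)$. The *decision-directed rule* starts with the simple decision and thereafter maximizes $P(h,i)p_i(x_k)$, where $h$ is its own previous decision.

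In the *normal problem* the states are $\pm1$, the first state is uniform, and the chain switches state with probability $\alpha\in(0,\tfrac12)$. The density $p_i$ is normal with mean $ia$ and variance 1, and $m=2a>0$ is the separation.

This covers the model of [1, Section 5.1]. Two normal populations with a common nonsingular covariance reduce to it through their likelihood ratio. Multiplying $\theta_k$ and $x_k$ by $(-1)^k$ exchanges $\alpha$ and $1-\alpha$. For $\alpha=0,\tfrac12,1$ one has trivially $e_k^\dagger=e_1$.

### 1.3 THE THEOREM

Abend does not number his theorems. The result announced in his abstract and developed in his Sections 4.2, 4.3 and 5.1 is the following, with his approximate statements expressed as limits.

> **Theorem.**
>
> **(A)** For any $G$, choosing at step $k$ an action that minimizes $Q_k(j)$ minimizes every component risk, and hence the compound risk, among all randomized sequential rules.
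>
> **(B)** If the states form a Markov chain with transition matrices $P_k$, then $f_1(i)=G(\theta_1=i)\,p_i(x_1)$ and
> $$f_k(i)=p_i(x_k)\sum_h f_{k-1}(h)P_k(h,i)\qquad(k\ge2).$$
>
> In the normal problem, $e_k^\dagger$ converges monotonically to a limit $e^\dagger$, and the following hold.
>
> **(C)** Let $m\to0$ with $\alpha$ fixed, or let $\alpha\to0$ with $m$ fixed. Then eventually $e_k^\dagger>e_1$ for all $k\ge2$, and
> $$\frac{1/2-e^\dagger}{1/2-e_1}\to0 .$$
>
> **(D)** Let $m\to\infty$ with $\alpha$ fixed. Then eventually $e_k^\dagger<e_1$ for all $k\ge2$, and, uniformly in $k\ge2$,
> $$\frac{e_1-e_k^\dagger}{e_1-e_k}\to1,\qquad \frac{e_k^\dagger}{e_c}\to1 .$$

In (C) the decision-directed rule loses, in the long run, almost all of the simple rule's advantage over a coin toss. In (D) it gains almost all that any sequential rule can gain from context.

### 1.4 EARLIER SOLUTIONS

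Part (A) rests on the classical pointwise minimization of the posterior loss [3]. Part (B) is now called the forward recursion. Recursive filtering of this kind goes back to Stratonovich [12], and Raviv [11] also applied it to pattern recognition. Toussaint [13] surveys the use of context.

The usual short proof, as in [10, Section 8.5.3], manipulates conditional probabilities using two conditional independence relations. Bannai and Kurisaki [2] give a recent derivation in terms of Markov kernels. Holding the patterns fixed and treating their likelihood as a weight, as is done here, is the standard Feynman–Kac viewpoint [5].

The only earlier treatment of (C) and (D) known to me is Abend's. It combines explicit formulas in $\Phi$, the derivative of the Bayes envelope, l'Hôpital's rule, approximations, and computed curves. It proves that $e^\dagger\to\tfrac12$ as $\alpha\to0$, but its analytic argument for small $m$ is incomplete (see Section 3.5 below).

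Rules that retain their decision until an observation passes one of two thresholds are familiar in finite-memory testing [4]. Lathouwers and Bechhoefer [7] study when the Bayes filter departs from the memoryless rule. Kaddouri and Ndaoud [6] use preliminary decisions about neighboring states in a Gaussian hidden Markov model. Pambukyan and Nersisyan [8] compare sliding-window rules with the Bayes filter.

### 1.5 SCOPE OF THIS WORK

Section II proves (A) and (B) without conditional densities or normalization. The underlying algebra is that of the known proofs, so for these two parts alone I do not claim an essentially simpler argument.

The simplification is in Sections 3.1–3.3, which prove (C) and (D) from one identity, a normal tail bound, and one elementary limit. This completes the proof of the Theorem, and no result of [1] is used. Section 3.4 adds the sharp criterion, and Section 3.5 compares the argument with the original.

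## Section II. PROCEDURES FOR DEPENDENT STATES

### 2.1 THE BAYES RULE AND ITS RECURSION

By definition, the $k$th component risk is

$$E\int\sum_j t_k(j\mid\underline x_k)L_{\theta_kj}W_k\,d\underline x_k=\int\sum_jt_k(j\mid\underline x_k)Q_k(j)\,d\underline x_k\ \ge\ \int\min_jQ_k(j)\,d\underline x_k. \tag{1}$$

Equality holds when the least minimizing $j$ is always chosen. This proves (A).

The formula for $f_1$ is its definition. For $k\ge2$, the weight $W_{k-1}$ is a function of $\theta_1,\dots,\theta_{k-1}$, so the Markov property of the states gives

$$f_k(i)=p_i(x_k)\,E\big[W_{k-1}P_k(\theta_{k-1},i)\big]=p_i(x_k)\sum_hf_{k-1}(h)P_k(h,i). \tag{2}$$

This proves (B). ∎

With $W_N$ and $\underline x_N$ in place of $W_k$ and $\underline x_k$, Equation (1) also gives the best non-sequential rule. Its risk is no larger, since the minimum is taken over more rules.

### 2.2 A BOUND FOR STATIONARY CHAINS

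Take a stationary chain, zero-one loss, and $k\ge2$. A minimum of sums is at least the sum of the minima, so (2) yields

$$\min_jQ_k(j)\ \ge\ \sum_hf_{k-1}(h)\,\min_j\sum_iL_{ij}P(h,i)p_i(x_k).$$

Since $\int f_{k-1}(h)\,d\underline x_{k-1}=q(h)$, the right side integrates to $e_c$. Together with (A), this gives

$$e_c\le e_k\le e_k^\dagger. \tag{3}$$

## Section III. TWO CLASSES WITH NORMAL DENSITIES

### 3.1 THE DECISION-DIRECTED RULE

Put

$$\lambda=\tfrac12\log\frac{1-\alpha}{\alpha},\qquad b=\frac\lambda a,\qquad \rho=1-2\alpha .$$

The likelihood ratio is $p_1(x)/p_{-1}(x)=e^{2ax}$. Hence the simple rule decides $\operatorname{sign}x_k$, and a rule that trusts a guess $h$ of $\theta_{k-1}$ decides $\operatorname{sign}(x_k+bh)$. Ties have probability zero. In other words:

> *The rule repeats $h$ when $|x_k|<b$, and agrees with the simple rule otherwise.*

The variable $y=\theta_kx_k$ is normal with mean $a$ and variance 1. It is independent of the states and of the earlier patterns. We have $|y|=|x_k|$, and the simple rule errs when $y<0$. Let

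$$\gamma=\Pr\{|y|<b\},\qquad \beta=\Pr\{\,y<0\mid |y|<b\,\}.$$

Suppose that $h$ is a function of the states and patterns before step $k$, and that $\Pr\{h\ne\theta_{k-1}\}=\eta$. The switch at step $k$ is independent of that past, so

$$\Pr\{h\ne\theta_k\}=\alpha(1-\eta)+(1-\alpha)\eta=\alpha+\rho\eta .$$

Thus, on an event of probability $\gamma$, the rule exchanges the error rate $\beta$ for the error rate $\alpha+\rho\eta$. Its error probability is therefore

$$T(\eta)=e_1+\gamma(\alpha+\rho\eta-\beta)=\Pr\{y\le-b\}+\gamma(\alpha+\rho\eta). \tag{1}$$

In particular, $e_c=T(0)$ and $e_k^\dagger=T(e_{k-1}^\dagger)$, with $e_1^\dagger=e_1$. The map $T$ is affine with slope $\gamma\rho\in(0,1)$, so its iterates move monotonically to its fixed point $e^\dagger$. Consequently,

$$e_k^\dagger-e_1\ \ (k\ge2)\quad\text{and}\quad e^\dagger-e_1\quad\text{all have the sign of}\quad \alpha+\rho e_1-\beta. \tag{2}$$

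### 3.2 POOR SEPARATION OR RARE TRANSITIONS

By the second form of (1), the equation $T(e^\dagger)=e^\dagger$ reads

$$(1-\gamma\rho)(1-2e^\dagger)=\Pr\{y\ge b\}-\Pr\{y\le-b\}.$$

The right side is nonnegative. When $b\ge a$, the normal tail bound shows that it is at most $e^{-(b-a)^2/2}\le e^{\lambda-\lambda^2/(2a^2)}$. Also $1-\gamma\rho\ge2\alpha\ge e^{-2\lambda}$. Hence, for $b\ge a$,

$$0\le1-2e^\dagger\le\exp\Big(3\lambda-\frac{\lambda^2}{2a^2}\Big).$$

In both limits of (C) we have $b\to\infty$, so this bound applies. The quantity $1-2e_1=2\Phi(a)-1$ is positive, does not depend on $\lambda$, and is of order $a$ as $a\to0$. Therefore $(1-2e^\dagger)/(1-2e_1)\to0$, whether $a\to0$ or $\lambda\to\infty$.

Once this ratio is below 1, we have $e^\dagger>e_1$, and (2) gives $e_k^\dagger>e_1$ for every $k\ge2$. This proves (C). ∎

### 3.3 GOOD SEPARATION

The variable $z=ay$ has density $Ke^zw(z)$, where $w(z)=e^{-z^2/(2a^2)}$ and $K>0$ depends only on $a$. The event $|y|<b$ is the event $|z|<\lambda$. As $a\to\infty$, $w\to1$ uniformly on this fixed interval, so

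$$\beta\to\frac{\int_{-\lambda}^0e^z\,dz}{\int_{-\lambda}^{\lambda}e^z\,dz}=\frac1{1+e^\lambda}>\frac1{1+e^{2\lambda}}=\alpha .$$

Meanwhile $e_1=\Phi(-a)\to0$. By (2), eventually $e_k^\dagger<e_1$ for all $k\ge2$. Equation (1), with Equation (3) of Section II, then gives

$$1\ \ge\ \frac{e_1-e_k^\dagger}{e_1-e_k}\ \ge\ \frac{e_1-e_k^\dagger}{e_1-e_c}=1-\frac{\rho\,e_{k-1}^\dagger}{\beta-\alpha}\ \ge\ 1-\frac{e_1}{\beta-\alpha}\ \to\ 1 .$$

Finally, (1) gives $e_k^\dagger-e_c=\gamma\rho\,e_{k-1}^\dagger$ and $e_c\ge\gamma\alpha$. Hence $1\le e_k^\dagger/e_c\le1+e_1/\alpha\to1$. Neither bound depends on $k$. This proves (D) and completes the proof of the Theorem. ∎

### 3.4 THE POINT OF REVERSAL

Abend's curves suggest that the decision-directed rule never helps at $m=1$, while at $m=1.4$ the comparison reverses near $\alpha=0.2$. The following supplement accounts for the difference between these two cases.

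> **Proposition.** Fix $m$ in the normal problem.
>
> If $e_1\ge\tfrac14$, that is, if $m\le2\Phi^{-1}(\tfrac34)\approx1.349$, then $e_k^\dagger>e_1$ for all $k\ge2$ and all $\alpha\in(0,\tfrac12)$.
>
> If $e_1<\tfrac14$, there is an $\alpha_0\in(0,\tfrac12)$ such that $e_k^\dagger-e_1$ has the sign of $\alpha_0-\alpha$ for all $k\ge2$ and all $\alpha\in(0,\tfrac12)$.

The proof uses Descartes' rule of signs for power series [9, Part Five, Chapter 1]: a nonzero, everywhere convergent real power series whose nonzero coefficients change sign $v<\infty$ times has at most $v$ positive zeros.

By (2), it suffices to take $k=2$. Put $c=1-2e_1$ and $I(\lambda)=\int_0^\lambda w(z)\cosh z\,dz$. Since $\rho=\tanh\lambda$, Equation (1) gives

$$e_1-e_2^\dagger=\tfrac12\gamma\,[\rho c-(1-2\beta)]=KF(\lambda),$$

where

$$F(\lambda)=c\,I(\lambda)\tanh\lambda-\int_0^\lambda w(z)\sinh z\,dz .$$

Clearly $F(0)=0$. Also $F(\infty)=0$, because $\rho\to1$ and $\beta\to e_1$ as $\lambda\to\infty$. Differentiation gives

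$$J(\lambda):=F'(\lambda)\cosh^2\lambda=c\,I(\lambda)-2e_1\,w(\lambda)\sinh\lambda\cosh^2\lambda$$

and $J'(\lambda)=H(\lambda)\,w(\lambda)\cosh\lambda$, where

$$\begin{aligned}H(\lambda)&=1-4e_1+2e_1\Big(\frac{\lambda\sinh\lambda\cosh\lambda}{a^2}-3\sinh^2\lambda\Big)\\&=1-4e_1+e_1\sum_{n\ge1}\Big(\frac n{a^2}-3\Big)\frac{(2\lambda)^{2n}}{(2n)!}.\end{aligned}$$

These coefficients change sign at most once if $e_1\ge\tfrac14$, and at most twice otherwise.

Suppose that $F$ has $\nu$ distinct positive zeros. Since $F(0)=F(\infty)=0$, Rolle's theorem gives at least $\nu+1$ positive zeros of $J$. Since $J(0)=0$, it gives at least $\nu+1$ positive zeros of $H$. Thus $F$ has no positive zero if $e_1\ge\tfrac14$, and at most one otherwise.

Now $J(\infty)=cI(\infty)>0$, so $F$ eventually increases to its limit 0 and is negative for large $\lambda$. If $e_1\ge\tfrac14$, it is therefore negative for all $\lambda>0$. If $e_1<\tfrac14$, then $H(0)>0$, so $F$ is positive for small $\lambda>0$ and changes sign exactly once. Since $\lambda$ decreases as $\alpha$ increases, the Proposition follows. ∎

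### 3.5 COMPARISON WITH THE ORIGINAL ARGUMENT

In the normal problem, the recurrence $e_k^\dagger=T(e_{k-1}^\dagger)$ is algebraically equivalent to Equation (29) of [1, Section IV]. The criterion in (2) also appears, written in terms of $\Phi$, in [1, Section 5.1]. What is added here is the reading of $\gamma$ as the probability of repeating a decision, and of $\beta$ as the error rate that the repetition replaces. This reading leads directly to the estimates of Sections 3.2 and 3.3.

For small separation, Abend weakens the condition $\alpha+\rho e_1\le\beta$ to $e_1<\beta$, and asserts that the latter forces $m$ to be large. In fact $e_1<\beta$ holds for all $m$ and $\alpha$ in the normal problem, because $\Pr\{y<0\mid |y|=u\}=1/(1+e^{2au})$ decreases strictly in $u$. Section 3.2 supplies the missing proof.

Abend states his Equation (29), namely $e_k^\dagger=e_{k-1}^\dagger e_e+(1-e_{k-1}^\dagger)e_c$, for general stationary chains. Here $e_e$ is the error probability after a wrong decision. In that generality the equation is false, which is why (1) is asserted only for the symmetric problem.

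*Example:* Take two states with identical densities and $P(0,1)=\tfrac14$, $P(1,0)=\tfrac13$, so that $q=(\tfrac47,\tfrac37)$. The decision-directed rule always decides 0. Then $e_k^\dagger=\tfrac37=\tfrac{21}{49}$, $e_c=\tfrac27$ and $e_e=\tfrac23$, whereas the right side of the equation is $\tfrac{22}{49}$.

## Section IV. CONCLUSIONS

Section II condenses known arguments, and Section III contains the contribution of this paper. The results are these:

- For finitely many states and actions and known distributions, the Bayes sequential rule and its Markov recursion each follow in one line from the weight $W_k$ (Section 2.1).
- In the symmetric normal problem, the decision-directed rule replaces the simple decision by the previous one whenever $|x_k|<b$. Its failure at small separation and its near-optimality at large separation both follow from this description (Sections 3.1–3.3).
- In the same problem, the rule improves on the simple rule for some $\alpha\in(0,\tfrac12)$ if and only if $e_1<\tfrac14$. The comparison then reverses at exactly one $\alpha$ in that interval (Section 3.4).

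Two problems are left for further study:

- Find the corresponding criterion for asymmetric chains and for more than two classes.
- Determine which symmetric noise distributions other than the normal give a unique reversal.
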